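# How Far Incremental Singular Value Decomposition Can Be Parallelized

Claude

*Autonomous unpublished manuscript*

**Abstract.** Truncated incremental singular value decomposition (SVD) absorbs the rows of a matrix one at a time. Jiang and Chaudhuri parallelize the work inside each update, and we ask how much more can be gained across updates. Exact singular values can be computed in polylogarithmic parallel time. In contrast, for every fixed rank it is P-hard to approximate the largest singular value returned by incremental SVD within any constant factor. Say that a run has margin $\gamma$ if its squared spectral error never exceeds $1-\gamma$ times the smallest retained squared singular value. For polynomially bounded integer entries and at least inverse-polynomial margin, polynomially many processors can reproduce a rank-one run in time $1/\gamma$, up to polylogarithmic factors. Conversely, such runs can evaluate arbitrary Boolean circuits of size $1/\gamma$, up to a logarithmic factor. A smaller exponent would therefore give a polynomial parallel speedup for all circuits. The upper bound extends to higher rank, with an extra factor that measures the spread of the retained singular values.

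**Key words.** Singular value decomposition, Online learning, Parallel complexity, P-completeness, Newton's method.

**AMS subject classifications.** 15A18, 65Y05, 68Q17.

## 1. Introduction

When data arrive as a stream, a low-rank model is usually updated instead of recomputed. Each update is cheap, but it must wait for the previous one. If a long backlog of observations has to be processed, this chain of updates limits the use of additional processors.

Bunch and Nielsen [6] showed how to update an SVD, and Brand [5] developed the low-rank version in common use. Chahlaoui et al. [7] and Zhang [20] bounded its truncation error. Ghashami et al. [9] analyzed a modified update with worst-case guarantees. Iwen and Ong [11] obtained parallelism by merging decompositions of separate blocks, which in general changes the result once truncation occurs.

Jiang and Chaudhuri [12] keep the result of the basic algorithm. They use arrowhead structure to compute the singular values of one update independently, and they list better multithreading as future work. We study the limit of all such improvements, allowing any algorithm that returns the same values, even one that sees the entire matrix in advance. For integer matrices with polynomially bounded entries, and with polynomially many processors, we prove the following.

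- For every fixed rank, approximating the largest computed singular value within a constant factor is P-hard (Corollary 3.4). Polylogarithmic parallel time is thus impossible unless P = NC.
- A rank-one run with margin $\Omega(1/(g\log g))$ can evaluate any circuit with $g$ gates. The answer is determined by $O(\log g)$ digits of the singular value, and it survives sufficiently small inverse-polynomial rounding errors (Theorem 3.1).
- Every rank-one run whose margin $\gamma$ is at least inverse-polynomial can be reproduced in parallel time $1/\gamma$, up to polylogarithmic factors. Higher ranks cost an extra spread factor (Theorem 4.1).

The closest hardness results known to us concern other factorizations. Vavasis [18] proved that Gaussian elimination with pivoting is P-complete, and Leoncini et al. [15] did so for Householder and Givens QR. Kung [13] limited the speedup of nonlinear rational recurrences under exact algebraic evaluation.

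Our upper bound uses the established idea of solving for many steps of a recurrence at once [2, 16]. Gonzalez et al. [10] connect fast convergence of such Newton methods to exponential forgetting of perturbations. A margin does not imply forgetting, since zero rows preserve both the margin and any perturbation, so a different argument is needed.

Section 2 collects background. Section 3 constructs the hard matrices, Section 4 gives the parallel algorithm, and Section 5 lists open questions. Vectors and matrices are set in bold. Unmarked norms are Euclidean or spectral, and implied constants are absolute unless stated otherwise.

## 2. Preliminary research

### 2.1. The basic incremental SVD algorithm

Let $\mathbf A$ be an $m\times n$ matrix with rows $\mathbf a_t^\top$, and let $\mathbf A_t$ consist of its first $t$ rows. The *rank-$r$ run* starts from $\tilde{\mathbf A}_r=\mathbf A_r$. For $t>r$, it takes $\tilde{\mathbf A}_t$ to be the rank-$r$ truncated SVD of
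$$
\begin{bmatrix}\tilde{\mathbf A}_{t-1}\\ \mathbf a_t^\top\end{bmatrix}.
$$
This is the update performed by Algorithm 1 of [12]. Write $\tilde\sigma_{i,t}$ for the singular values of $\tilde{\mathbf A}_t$.

The run has *margin* $\gamma\in(0,1]$ if $\tilde\sigma_{r,t}>0$ and
$$
\|\mathbf A_t-\tilde{\mathbf A}_t\|^2\le(1-\gamma)\,\tilde\sigma_{r,t}^2\qquad(r\le t\le m).\tag{2.1}
$$
Its *spread* is $\chi=\max_t\|\tilde{\mathbf A}_t\|_F^2/\tilde\sigma_{r,t}^2$. At rank one, $\chi=1$.

### 2.2. The Rayleigh–Ritz form

We use a known description of the update; see [1, 19]. Let $\mathbf G=\mathbf A\mathbf A^\top$, and identify $\mathbb R^t$ with the first $t$ coordinates of $\mathbb R^m$. Put $\mathcal U_r=\mathbb R^r$. Let $\mathcal U_t$ be spanned by the $r$ leading Ritz vectors of $\mathbf G$ in the *search space* $\mathcal U_{t-1}\oplus\operatorname{span}(\mathbf e_t)$.

Then $\tilde{\mathbf A}_t$ is obtained by projecting the columns of $\mathbf A_t$ onto $\mathcal U_t$. Indeed, by induction, the matrix being truncated is the projection of $\mathbf A_t$ onto the search space. Four facts follow.

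1. The retained Ritz values are the $\tilde\sigma_{i,t}^2$. By interlacing, they do not decrease with $t$.
2. For $t>r$, the left side of (2.1) is the maximum of $\mathbf w^\top\mathbf G\mathbf w$ over unit vectors $\mathbf w\in\mathbb R^t$ orthogonal to $\mathcal U_t$.
3. The Ritz vector discarded at step $t$ is orthogonal to $\mathcal U_t$ and to all later subspaces. If its Ritz value is $\mu_t$, the sum of the retained Ritz values grows by $\Delta_t=G_{tt}-\mu_t\ge0$.
4. The subspaces do not change if $\mathbf G$ is shifted by a multiple of $\mathbf I$ or multiplied by a positive number.

### 2.3. Parallel computation

Inputs are integer matrices, and $N\ge2$ is a given bound on $m$, $n$, and the absolute values of the entries. *Parallel time* counts bit operations on $N^{O(1)}$ processors. The class NC consists of the problems solvable in polylogarithmic parallel time. Evaluating a Boolean circuit is P-complete under logarithmic-space reductions [14].

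Products, inverses, and characteristic polynomials of rational matrices can be computed in NC [4]. So can the roots of an integer polynomial, to polynomially many bits [17]. Hence the true singular values of all the $\mathbf A_t$ can be computed in NC.

A single Rayleigh–Ritz update is also in NC, to polynomially many bits, given a well-conditioned basis and an inverse-polynomial gap above the discarded value. One orthonormalizes the basis by a power series, finds the discarded value as a root, obtains its vector by inverse iteration, and applies a Householder reflector.

## 3. The lower bound construction

A *program* consists of bits $b_1,\dots,b_w$ with given initial values, followed by $g$ instructions $b_l\leftarrow\operatorname{NAND}(b_i,b_j)$. One bit is the output. A circuit of $g$ NAND gates is a program with $w\le3g$. By padding, we may assume that $g$ exceeds any fixed constant.

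**Theorem 3.1.** *From a program with $g$ instructions and $w\le3g$ bits, one can construct in logarithmic space a number $\theta\ge1$ and a matrix $\mathbf A\in\{0,\pm1\}^{m\times n}$, with $m=O(wg\log g)$ and $n=g^{O(1)}$, whose rank-one run has the following properties. Here $C$ is an absolute constant.*

*(a) The run has margin $\Omega(1/(g\log g))$.*

*(b) If the output is $1$, then $\tilde\sigma_{1,m}^2\ge(1+g^{-C})\theta$. If the output is $0$, then $\tilde\sigma_{1,m}^2\le(1-g^{-C})\theta$.*

*(c) Statement (b) remains true if the stored vector $\mathbf s_t=\tilde\sigma_{1,t}\mathbf v_t$, where $\mathbf v_t$ is the right singular vector, is perturbed by at most $g^{-C}$ after every update.*

The proof occupies Sections 3.1–3.3. The data of the program are kept in very small entries of the left singular vector. A row slightly weaker than the current model applies a linear map to these entries. A slightly stronger row takes over the model and, in doing so, multiplies all the data by one chosen entry.

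### 3.1. Gates as multiplications

We first show that these two operations can run a program without amplifying errors.

**Lemma 3.2.** *Let $d=w+6$ and $J=5g+1$. There are $\mathbf M_j\in\mathbb Q^{d\times d}$ and $\mathbf c_j\in\mathbb Q^d$, $1\le j\le J$, with entries in a fixed finite set and with bounded absolute row and column sums in $\mathbf M_j$, such that the following holds. Suppose that $\mathbf x^{(0)}=\mathbf 0$, $\xi\le g^{-3}$, and*
$$
\big\|\mathbf x^{(j)}-\mathbf M_j\big(x_1^{(j-1)}\mathbf x^{(j-1)}\big)-\mathbf c_j\big\|_\infty\le\xi\tag{3.1}
$$
*for $j\le j_0$. Then $\|\mathbf x^{(j)}\|_\infty=O(1)$ for $j\le j_0$. If $j_0=J$, then $x_1^{(J)}$ is within $O(g\xi)$ of the output.*

*Proof.* Name the coordinates $x_1$, $\mathbf p=(p_1,\dots,p_5)$, and $b_1,\dots,b_w$. The recurrence alternates affine maps with multiplication of the whole vector by $x_1$. Each instruction uses five such pairs. An affine map copies the coordinates that are not mentioned.

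For $b_l\leftarrow\operatorname{NAND}(b_i,b_j)$, put $z=1+b_i+b_j$. The first affine map sets
$$
x_1\leftarrow z,\qquad \mathbf p\leftarrow(1,z,0,0,0).
$$
Each of the next three sets
$$
x_1\leftarrow p_1,\qquad \mathbf p\leftarrow(1,p_1,p_2,p_3,p_4).
$$
After four multiplications, $\mathbf p=(z,\dots,z^5)$, and each bit has been multiplied by $z^4$.

Let $\pi_1,\pi_2$ be the following Hermite interpolants of degree at most five. The polynomial $\pi_1$ agrees with $z^{-4}$ to first order at $1,2,3$. The polynomial $\pi_2$ agrees with $z^4$ to first order at $1,2$ and has a double zero at $3$. The fifth map sets
$$
x_1\leftarrow\pi_1(z),\qquad b_l\leftarrow\pi_2(z),
$$
which is affine in $\mathbf p$. After the fifth multiplication, $b_l=\pi_1(z)\pi_2(z)$, and each other bit has been multiplied by $z^4\pi_1(z)$.

Suppose the bits had error at most $\zeta\le1/4$ before the instruction. Then $z^4\pi_1(z)=1+O(\zeta^2)$, and $\pi_1(z)\pi_2(z)$ is the correct NAND value up to $O(\zeta^2)$. All intermediate values are bounded. Including the perturbations in (3.1), the new error is at most $\zeta+C_0(\zeta^2+\xi)$ for a constant $C_0$. Since $(2C_0g\xi)^2\le\xi$ for large $g$, the error after $i$ instructions is at most $2C_0i\xi$.

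Finally, substitute the initial bits into the first map, so that $\mathbf M_1=\mathbf 0$, and let the last map copy the output bit to $x_1$. ∎

### 3.2. Building the matrix

Put
$$
k=32\lceil\log_2g\rceil,\qquad\epsilon=2^{-k},\qquad T=Jk+1.
$$
Divide the row indices into $T$ consecutive *stages*. Each stage has one *clock* index followed by $d$ *register* indices, except that stage $T$ has only its clock. Stages $(j-1)k+1,\dots,jk$ form *phase* $j$, and stage $T$ opens phase $J+1$. Thus $m=O(wg\log g)$, and for large $g$ we have $m\le g^3$ and $\epsilon\le m^{-10}$.

Fix an integer constant $\kappa$ such that $\sqrt\kappa$ bounds the absolute row and column sums of $8\mathbf I$ and of all $8\mathbf M_j$. We define a symmetric matrix $\mathbf B=\mathbf B^0+\mathbf B^1$. Up to symmetry, the nonzero entries of $\mathbf B^0$ are these:

- On the clocks of phase $j$, it is $\kappa\big((j-1)k\,\mathbf I+\mathbf 1\mathbf 1^\top\big)$.
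- On the registers of stage $\tau$, it is $(\kappa\tau-2)\mathbf I$.
- The block whose rows are the registers of stage $\tau$ and whose columns are those of stage $\tau-1$ is $8\mathbf M_j$ if $\tau=jk$, and $8\mathbf I$ otherwise.

The matrix $\mathbf B^1$ contains two kinds of weak links:

- The entry joining register $l$ of stage $jk$ to the first clock of phase $j$ is $2\epsilon(\mathbf c_j)_l$.
- The entry joining the first clock of phase $j+1$ to register $1$ of stage $jk$ is $\kappa k\epsilon$.

Row sums give $\|\mathbf B^0\|=O(m)$ and $\|\mathbf B^1\|=O(m\epsilon)$. They also show that $\mathbf B+\kappa T\mathbf I$ is diagonally dominant.

Let $q=O(2^k)$ be a common denominator of the entries. For each $i<j$, give $\mathbf A$ exactly $q|B_{ij}|$ columns equal to $\mathbf e_i+\operatorname{sign}(B_{ij})\mathbf e_j$. Then add copies of the columns $\mathbf e_i$ until
$$
\mathbf A\mathbf A^\top=q(\mathbf B+\kappa T\mathbf I).\tag{3.2}
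$$
There are $g^{O(1)}$ columns, and all numbers in the construction have $O(\log g)$ bits. It can therefore be carried out in logarithmic space.

### 3.3. Appending the rows

*Proof of Theorem 3.1.* By Section 2.2, we may run the algorithm on $\mathbf B$. Its state is a unit vector $\mathbf u$, initially $\mathbf e_1$. To process index $t$, it finds the leading eigenvector $(\cos\varphi,\sin\varphi)$ of
$$
\begin{bmatrix}\lambda&\omega\\ \omega&B_{tt}\end{bmatrix},\qquad
\lambda=\mathbf u^\top\mathbf B\mathbf u,\quad\omega=\sum_{i<t}B_{ti}u_i,\tag{3.3}
$$
and replaces $\mathbf u$ by $\mathbf u\cos\varphi+\mathbf e_t\sin\varphi$. If $\lambda'$ is the leading eigenvalue, then
$$
(\lambda'-B_{tt})\sin\varphi=\omega\cos\varphi,\qquad
(\lambda'-\lambda)\cos\varphi=\omega\sin\varphi.\tag{3.4}
$$
To prove (c) at the same time, we allow a symmetric perturbation of norm at most $\epsilon^5$ in (3.3) at every step.

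Let $\tau$ be the stage of the last processed index. Let $\mathcal I$ be the set of clocks processed so far in its phase, and let $p$ be the first of them. Choose the sign of $\mathbf u$ so that $u_p>0$, and put $\mathbf y=\mathbf u/u_p$. We prove by induction that $\mathbf y$ is defined and
$$
\|\mathbf y-\mathbf 1_{\mathcal I}\|\le m\epsilon.\tag{3.5}
$$

Put $\eta=m^3\epsilon^2$. On the processed indices, $\mathbf B^0\mathbf 1_{\mathcal I}=\kappa\tau\mathbf 1_{\mathcal I}$ and $\mathbf 1_{\mathcal I}^\top\mathbf B^1\mathbf 1_{\mathcal I}=0$. Expanding the Rayleigh quotient around $\mathbf 1_{\mathcal I}$, we see that (3.5) implies
$$
\lambda=\kappa\tau+O(\eta).\tag{3.6}
$$
There are three cases for the next index $t$.

*A register.* Here $B_{tt}=\kappa\tau-2$ and $\omega=O(m\epsilon)$, so $\lambda'-B_{tt}=2+O(\eta)$. The old entries of $\mathbf y$ are unchanged. Since $\|\mathbf y\|\le k$, Eq. (3.4) gives
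$$
y_t=\frac{1+O(\eta)}2\sum_{i<t}B_{ti}y_i+O(k\epsilon^5).\tag{3.7}
$$

*A clock that continues a phase.* Let $i=|\mathcal I|$. By (3.5), the cosine of the angle between $\mathbf u$ and $\mathbf 1_{\mathcal I}$ is $1-O(m^2\epsilon^2/i)$. Hence (3.3) is within $O(\eta)$ of
$$
\kappa(\tau-i)\mathbf I+\kappa\begin{bmatrix}i&\sqrt i\\ \sqrt i&1\end{bmatrix},
$$
and $\lambda'-B_{tt}=\kappa i+O(\eta)$. The old entries of $\mathbf y$ are unchanged. By (3.4), $y_t$ is the mean of the entries indexed by $\mathcal I$, up to $O(\eta)$. Thus all clock entries of the current phase are $1+O(k\eta)$.

*The clock that opens phase $j+1$.* Define $\mathbf x^{(j)}$ by writing the registers of stage $jk$ in $\mathbf y$ as $\epsilon\mathbf x^{(j)}$. As part of the induction, assume that (3.1) holds up to $j$ with $\xi=O(k\eta)\le g^{-3}$. Then $\mathbf x^{(j)}$ has bounded entries by Lemma 3.2. We have
$$
\|\mathbf y\|^2=k\big(1+O(k\eta)\big),\qquad
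\omega=\frac{\kappa k\epsilon^2x_1^{(j)}}{\|\mathbf y\|},\qquad
\lambda'-\lambda=\kappa+O(\eta).\tag{3.8}
$$
The index $t$ now becomes $p$. On the old indices, the new $\mathbf y$ equals
$$
\mathbf u\cot\varphi=\epsilon^2\big(x_1^{(j)}+O(k\eta)\big)\,\mathbf y.
$$
All old entries therefore become $O(\epsilon^2)$. The last register block becomes, entry by entry,
$$
\epsilon^3\big(x_1^{(j)}\mathbf x^{(j)}+O(k\eta)\big).
$$

We now follow this block through phase $j+1$ using (3.7). Each of the first $k-1$ stages copies it with a factor of $4$. The last stage applies $4\mathbf M_{j+1}$ and adds $\epsilon\mathbf c_{j+1}$. Since $4^k=\epsilon^{-2}$, the block returns to scale $\epsilon$. The factors $1+O(\eta)$ contribute an error $O(k\eta\epsilon)$, and the additive errors contribute $O(4^kk\epsilon^5)=O(k\epsilon^3)$.

This proves (3.1) for $j+1$ with $\xi=O(k\eta)$. The constant depends only on the absolute bound in Lemma 3.2, so it does not grow with $j$. Phase $1$ is treated in the same way with $\mathbf x^{(0)}=\mathbf 0$. At every step, all entries of $\mathbf y-\mathbf 1_{\mathcal I}$ are $O(\epsilon)$. Its norm is thus $O(\sqrt m\,\epsilon)\le m\epsilon$, which closes the induction.

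*Proof of (b).* The last index opens phase $J+1$. The identity $(\lambda'-B_{tt})(\lambda'-\lambda)=\omega^2$ and Eq. (3.8) give
$$
\lambda'=\kappa T+\kappa k\epsilon^4\big((x_1^{(J)})^2+o(1)\big).
$$
A perturbation of size $\epsilon^5$ is absorbed in the $o(1)$. By Lemma 3.2 and Eq. (3.2), we may take $\theta=q\kappa(2T+k\epsilon^4/2)$.

*Proof of (c).* An update takes $(\cos\varphi,\sin\varphi)$ from the Gram matrix of $\mathbf s_{t-1}$ and $\mathbf a_t$, and forms $\mathbf s_{t-1}\cos\varphi+\mathbf a_t\sin\varphi$. Define $\mathbf u$ by the same rotations. If each update is followed by an error of norm at most $\delta\le1/m$, then $\|\mathbf s_t-\mathbf A^\top\mathbf u\|\le m\delta$. After the scaling and shift in (3.2) are undone, the Gram matrix differs from (3.3) by $O(m\delta\|\mathbf A\|)$. The last error changes $\|\mathbf s_m\|^2$ by no more than this order. For $\delta=g^{-C}$ with $C$ large, both changes are below $\epsilon^5$.

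*Proof of (a).* Restrict $\mathbf B^0$ to the processed indices. Its clock blocks have one eigenvalue $\kappa\tau$, and their other eigenvalues are at most $\kappa\tau-\kappa$.

Now let $\mathbf z$ be supported on the registers, with part $\mathbf z_i$ in stage $i$. The cross terms between stages $i$ and $i-1$ total at most $\|\mathbf z_i\|^2+\kappa\|\mathbf z_{i-1}\|^2$ in absolute value. The diagonal of $\kappa\tau\mathbf I-\mathbf B^0$ in stage $i$ is $\kappa(\tau-i)+2$. Hence
$$
\mathbf z^\top(\kappa\tau\mathbf I-\mathbf B^0)\mathbf z\ge\|\mathbf z\|^2.
$$
By Weyl's theorem, the two largest eigenvalues of the processed part of $\mathbf B$ sum to at most $2\kappa\tau-1+O(m\epsilon)$. This sum bounds $\lambda+\mathbf w^\top\mathbf B\mathbf w$ for every unit $\mathbf w\perp\mathbf u$ on the processed indices. With (3.6), we get $\mathbf w^\top\mathbf B\mathbf w\le\lambda-1/2$. Since $\lambda+\kappa T\le3\kappa T$, the run has margin $1/(6\kappa T)$. Finally, $T=O(g\log g)$. ∎

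### 3.4. Complexity

**Corollary 3.3.** *Computing $\tilde\sigma_{1,m}^2$ to within $1/N$ is P-hard for rank-one runs with margin $\gamma\ge1/N$. Moreover, fix $0<\alpha\le1$.*

*(a) If this problem can be solved in parallel time $\gamma^{-(1-\alpha)}\log^{O(1)}N$, then every circuit with $g$ gates can be evaluated in time $g^{1-\alpha}\log^{O(1)}g$ on $g^{O(1)}$ processors.*

*(b) If it can be solved in parallel time $m^{1-\alpha}\log^{O(1)}N$, then the $R$-fold iterate of any circuit of size $s$ can be evaluated in time $(Rs^2)^{1-\alpha}\log^{O(1)}(Rs)$ on $(Rs)^{O(1)}$ processors.*

*Proof.* Apply Theorem 3.1 with $N$ a sufficiently large power of $g$. For (b), the iterate is a program with $w=O(s)$ and $g=O(Rs)$. ∎

We know of no method that achieves either conclusion. The second would give a polynomial speedup for long chains of any hash function, contrary to the sequentiality assumptions used in cryptography [3].

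If the margin is given up, the hardness reaches the leading digit.

**Corollary 3.4.** *For every fixed rank $r$ there is $c>0$ such that, given $\theta>0$ and $\mathbf A\in\{0,\pm1,\pm2\}^{m\times n}$, it is P-hard to distinguish*
$$
\tilde\sigma_{1,m}\le\theta\qquad\text{from}\qquad\tilde\sigma_{1,m}\ge\big(1+c\sqrt{\log(mn)}\big)\theta.
$$

*Proof.* First let $r=1$. In the construction above, give the last index the diagonal entry $\kappa(T-1)-\epsilon^{3/2}$, change its only link to $1$, and enlarge $q$ accordingly. At the last step,
$$
\lambda-B_{tt}=(1+o(1))\epsilon^{3/2},\qquad\omega=(1+o(1))\,\epsilon x_1^{(J)}/\sqrt k.
$$
Since $\tan2\varphi=2\omega/(\lambda-B_{tt})$, output $1$ gives $\sin^2\varphi=1/2+o(1)$. Output $0$ gives $x_1^{(J)}=O(\epsilon)$ and $\sin^2\varphi=O(\epsilon)$.

Let $\mathbf a$ be the last row, let $\mathbf s$ be the resulting stored vector, and put $\nu=2q\kappa T$. Both vectors have squared norm $(1+o(1))\nu$, and the eigenvector equation gives $\mathbf a^\top\mathbf s=\|\mathbf s\|^2\sin\varphi$.

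Append $k/4$ copies of $\mathbf a/2$. Put $\psi=(\mathbf a^\top\mathbf s)^2/(4\|\mathbf s\|^2)$, and use primes for values after one update. Evaluating the Rayleigh quotient of $\mathbf s\mathbf s^\top+\mathbf a\mathbf a^\top/4$ at $\mathbf s$ and $\mathbf s'$ gives
$$
\psi\le\|\mathbf s'\|^2-\|\mathbf s\|^2\le\psi'.
$$
For output $1$, initially $\psi=(1/8+o(1))\nu$, so the final $\|\mathbf s\|^2$ is at least $k\nu/40$.

For output $0$, initially $\psi=O(\epsilon\nu)$. The vector $\mathbf s'$ is parallel to $(\|\mathbf s'\|^2\mathbf I-\mathbf a\mathbf a^\top/4)^{-1}\mathbf s$. This map at most doubles the component along $\mathbf a$ relative to the rest, so $\psi'\le4\psi$. The total increase of $\|\mathbf s\|^2$ is thus $O(4^{k/4}\epsilon\nu)=o(\nu)$, and its final value is below $2\nu$.

For general $r$, prepend $r-1$ rows of zeros and ones, each with squared norm $2\nu$, on disjoint new columns. Every value discarded in the rank-one run is at most the squared norm of the incoming row, hence at most $\nu$. The added rows are therefore always retained and do not affect the rest of the run.

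Doubling the matrix makes it integral. The two cases differ in $\tilde\sigma_{1,m}$ by a factor of at least $\sqrt{k/80}$, and $k=\Omega(\log(mn))$. ∎

## 4. Margin and parallel time

Theorem 3.1 fits about $1/\gamma$ gates into a run with margin $\gamma$. It is natural to ask whether a longer stream with the same margin could force more sequential work. At rank one, it can add only polylogarithmic factors.

**Theorem 4.1.** *Suppose the rank-$r$ run on an integer matrix has margin $\gamma$ and spread $\chi$, with $\chi/\gamma\le N$. Then all matrices $\tilde{\mathbf A}_t$ can be computed to within $2^{-N}$ in parallel time*
$$
\frac{\chi}{\gamma}\,\log^{O(1)}N.
$$
*The algorithm does not need to know $\gamma$ or $\chi$.*

We first treat a block of rows during which the retained singular values grow little, and then divide the stream into such blocks.

### 4.1. Appending a block of rows

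Fix $s<s'$ and a basis $\mathbf U$ of $\mathcal U_s$. For a matrix $\mathbf X$ with rows $\mathbf x_t^\top$, $s<t\le s'$, put
$$
\mathbf W_t=\mathbf U+\sum_{s<j\le t}\mathbf e_j\mathbf x_j^\top,\qquad
\mathbf S_t=\mathbf W_t^\top\mathbf W_t,\qquad
\mathbf R_t=\mathbf W_t^\top\mathbf G\mathbf W_t.
$$
If $\mathbf W_t$ spans $\mathcal U_t$, the Ritz condition tested against $\mathbf e_t$ reads
$$
\mathbf R_t\mathbf S_t^{-1}\mathbf x_t=\mathbf W_t^\top\mathbf G\mathbf e_t\qquad(s<t\le s').\tag{4.1}
$$
We apply Newton's method to this whole system. The starting point $\mathbf X^{(0)}$ solves the linear system in which $\mathbf R_t\mathbf S_t^{-1}$ is replaced by $\mathbf R_s\mathbf S_s^{-1}$. Replacing $\mathbf U$ by $\mathbf U\mathbf Z$ replaces every iterate $\mathbf X$ by $\mathbf X\mathbf Z$, so in the analysis $\mathbf U$ may be taken orthonormal.

**Lemma 4.2.** *Run the Rayleigh–Ritz updates from any $r$-dimensional $\mathcal U_s\subseteq\mathbb R^s$ until time $s'$. Suppose there are $h$ and $\Gamma>0$ such that:*

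*(a) $\mathbf w^\top\mathbf G\mathbf w\le h$ for all unit $\mathbf w\in\mathbb R^{s'}$ orthogonal to $\mathcal U_{s'}$, and $G_{tt}\le h$ for $s<t\le s'$;*

*(b) the Ritz values at time $s$ are at least $h+\Gamma$;*

*(c) their sum grows by at most $\Gamma/1800$ between times $s$ and $s'$.*

*Then (4.1) has a solution $\mathbf X^*$ for which each $\mathbf W_t$ spans $\mathcal U_t$, and the Newton iterates satisfy $\|\mathbf X^{(i)}-\mathbf X^*\|_F\le2^{-2^i}$.*

*Proof.* Shifting and scaling $\mathbf G$ does not change the iterates, so assume $h=0$ and $\Gamma=1$. Choose $\mathbf U$ so that $\boldsymbol\Lambda=\mathbf U^\top\mathbf G\mathbf U\succeq\mathbf I$ is diagonal. Put $d_t=-G_{tt}\ge0$, $\rho=1/30$, and
$$
\|\mathbf X\|_E^2=\sum_t\big(\|\boldsymbol\Lambda^{1/2}\mathbf x_t\|^2+d_t\|\mathbf x_t\|^2\big)\ge\|\mathbf X\|_F^2.
$$

*Step 1: the true solution is small.* Suppose $\mathbf W_{t-1}$ spans $\mathcal U_{t-1}$. By (a), the discarded value satisfies $\mu_t\le0$, whereas $\mathbf G$ is positive definite on $\mathcal U_{t-1}$. The discarded vector can therefore be scaled to the form $\mathbf w=\mathbf e_t-\mathbf W_{t-1}\mathbf q$.

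Set $\mathbf x_t=\mathbf S_{t-1}\mathbf q$. Then $\mathbf W_t^\top\mathbf w=\mathbf 0$, so $\mathbf W_t$ spans $\mathcal U_t$. This defines $\mathbf X^*$. Since $\mathbf S_t=\mathbf S_{t-1}+\mathbf x_t\mathbf x_t^\top$, we also have
$$
\mathbf W_t=\mathbf W_{t-1}\mathbf S_{t-1}^{-1}\mathbf S_t+\mathbf w\mathbf x_t^\top.
$$
The vector $(\mathbf G-\mu_t\mathbf I)\mathbf w$ is orthogonal to the search space. Evaluating the form $\mathbf G-\mu_t\mathbf I$ on $\mathbf W_t\mathbf S_t^{-1}$ therefore gives
$$
\mathbf S_t^{-1}\mathbf R_t\mathbf S_t^{-1}
=\mathbf S_{t-1}^{-1}\mathbf R_{t-1}\mathbf S_{t-1}^{-1}-\mu_t(\mathbf S_{t-1}^{-1}-\mathbf S_t^{-1}).
$$
By induction, the left side is $\succeq\boldsymbol\Lambda$. Evaluating the same form on $\mathbf e_t=\mathbf w+\mathbf W_{t-1}\mathbf q$, and using $-\mu_t=d_t+\Delta_t\ge d_t$, gives
$$
\Delta_t=\mathbf q^\top(\mathbf R_{t-1}-\mu_t\mathbf S_{t-1})\mathbf q
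\ge\mathbf x_t^\top\boldsymbol\Lambda\mathbf x_t+d_t\,\mathbf x_t^\top\mathbf S_{t-1}^{-1}\mathbf x_t.
$$
By (c), $\sum_t\Delta_t\le\rho^2/2$. It follows first that $\mathbf S_t\preceq2\mathbf I$, and then that $\|\mathbf X^*\|_E\le\rho$.

*Step 2: the nonlinear part is cubic.* Let $\mathbf C$ have rows $\mathbf e_t^\top\mathbf G\mathbf U$. Let $\mathbf H$ be the block of $\mathbf G$ on the indices $s+1,\dots,s'$, and let $\mathbf L$ be its lower triangle, including the diagonal. Define
$$
\mathbf Y=\mathbf C+\mathbf L\mathbf X-\mathbf X\boldsymbol\Lambda.\tag{4.2}
$$
This affine change of variables is triangular and invertible. Its rows are given by $\mathbf y_t=\mathbf W_t^\top\mathbf G\mathbf e_t-\boldsymbol\Lambda\mathbf x_t$, so $\mathbf X^{(0)}$ corresponds to $\mathbf Y=\mathbf 0$. For every $\mathbf X$,
$$
\mathbf R_t-\mathbf R_{t-1}=(\boldsymbol\Lambda\mathbf x_t+\mathbf y_t)\mathbf x_t^\top+\mathbf x_t(\boldsymbol\Lambda\mathbf x_t+\mathbf y_t)^\top+d_t\mathbf x_t\mathbf x_t^\top.
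$$
Thus (4.1) becomes $\mathbf Y=F(\mathbf Y)$, where row $t$ of $F(\mathbf Y)$ is the transpose of
$$
(\mathbf R_t-\boldsymbol\Lambda\mathbf S_t)\mathbf S_t^{-1}\mathbf x_t
=\sum_{s<j\le t}\Big(\mathbf y_j\mathbf x_j^\top+\mathbf x_j\mathbf y_j^\top+\mathbf x_j\mathbf x_j^\top(\boldsymbol\Lambda+d_j\mathbf I)\Big)\mathbf S_t^{-1}\mathbf x_t.
$$
We use this formula for complex arguments too, without conjugating the transposes.

Suppose $a=\|\mathbf X\|_E<1$. Then $\mathbf S_t$ is invertible, and $\mathbf z=\mathbf S_t^{-1}\mathbf x_t$ satisfies $\mathbf z=\mathbf x_t-\sum_{j\le t}\mathbf x_j\mathbf x_j^\top\mathbf z$. Hence
$$
\|\mathbf z\|\le\|\boldsymbol\Lambda^{1/2}\mathbf z\|\le\frac{\|\boldsymbol\Lambda^{1/2}\mathbf x_t\|}{1-a^2}.
$$
By the Cauchy–Schwarz inequality, row $t$ of $F(\mathbf Y)$ has norm at most $(2a\|\mathbf Y\|_F+2a^2)\|\boldsymbol\Lambda^{1/2}\mathbf z\|$. Summing the squares gives
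$$
\|F(\mathbf Y)\|_F\le\frac{2a^2(\|\mathbf Y\|_F+a)}{1-a^2}.\tag{4.3}
$$
In particular, the fixed point $\mathbf Y^*$ corresponding to $\mathbf X^*$ has $\|\mathbf Y^*\|_F\le3\rho^3$.

*Step 3: the linear part has a bounded inverse.* We claim that, whatever the length of the block,
$$
\|\mathbf X-\mathbf X^*\|_E\le3\|\mathbf Y-\mathbf Y^*\|_F.\tag{4.4}
$$
Let $\mathbf D=\operatorname{diag}(d_t)$. For $\lambda\ge1$ and real $\mathbf v$, put
$$
\mathbf f=(\lambda\mathbf I-\mathbf L)\mathbf v,\qquad\|\mathbf v\|_\lambda^2=\mathbf v^\top(\lambda\mathbf I+\mathbf D)\mathbf v.
$$
It suffices to prove $\|\mathbf v\|_\lambda\le3\|\mathbf f\|$, and then to apply this to the real and imaginary parts of each column of $\mathbf X-\mathbf X^*$.

Put $\mathbf p=(\mathbf I+\mathbf X^{*\top}\mathbf X^*)^{-1}\mathbf X^{*\top}\mathbf v$ and $\mathbf z=\mathbf v-\mathbf X^*\mathbf p$. Then $\mathbf X^{*\top}\mathbf z=\mathbf p$, so $\sum_tz_t\mathbf e_t-\mathbf U\mathbf p$ is orthogonal to $\mathcal U_{s'}$. By (a),
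$$
\mathbf p^\top\boldsymbol\Lambda\mathbf p-2\mathbf z^\top\mathbf C\mathbf p+\mathbf z^\top\mathbf H\mathbf z\le0.
$$
Substituting $\mathbf H=\mathbf L+\mathbf L^\top+\mathbf D$ and $\mathbf C=\mathbf Y^*-\mathbf L\mathbf X^*+\mathbf X^*\boldsymbol\Lambda$ turns this into
$$
2\mathbf z^\top\mathbf L\mathbf v+\mathbf z^\top\mathbf D\mathbf z
\le\mathbf p^\top\boldsymbol\Lambda\mathbf p+2\mathbf z^\top\mathbf Y^*\mathbf p
\le(\rho^2+6\rho^4)\|\mathbf z\|^2.
$$
Now $\mathbf L\mathbf v=\lambda\mathbf v-\mathbf f$ and $\mathbf z^\top\mathbf v=\|\mathbf z\|^2+\|\mathbf p\|^2$. It follows that $\|\mathbf z\|_\lambda^2\le2\mathbf z^\top\mathbf f$, and so $\|\mathbf z\|_\lambda\le2\|\mathbf f\|$. Also,
$$
\|\mathbf X^*\mathbf p\|_\lambda^2\le\lambda\rho^2\|\mathbf p\|^2\le\rho^4\|\mathbf z\|_\lambda^2.
$$
Thus $\|\mathbf v\|_\lambda\le2(1+\rho^2)\|\mathbf f\|$, which proves (4.4).

*Step 4: Newton's method converges.* On the complex ball $\|\mathbf Y-\mathbf Y^*\|_F\le\rho$, we have $a\le4\rho$ and $\|\mathbf Y\|_F\le2\rho$. So $F$ is holomorphic there, and (4.3) bounds it by $200\rho^3$. On the ball of half that radius, Cauchy's estimates give
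$$
\|F'\|\le400\rho^2<\tfrac12,\qquad\|F''\|\le3200\rho<107.
$$
Newton's method commutes with the affine change (4.2). The errors $\delta_i=\|\mathbf Y^{(i)}-\mathbf Y^*\|_F$ therefore satisfy
$$
\delta_0\le1/9000,\qquad\delta_{i+1}\le107\,\delta_i^2.\tag{4.5}
$$
Together with (4.4), this proves the lemma. ∎

### 4.2. Processing the whole stream

**Algorithm 1** Incremental SVD: Parallel Appending

Set $s=r$, and repeat the following round until $s=m$.

1. For every $s'$ with $s<s'\le m$, in parallel, take $O(\log N)$ Newton steps on (4.1). Reject the candidate if a required inverse does not exist or an iterate has Frobenius norm above $1$.
2. For every candidate and every $t$ in its block, in parallel, test whether one ordinary update of $\operatorname{range}\mathbf W_{t-1}$ gives $\operatorname{range}\mathbf W_t$.
3. Accept the longest candidate that passes all its tests, if there is one, and advance $s$ to its end.
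4. If $s<m$, perform one ordinary update, orthonormalize the basis, and increase $s$ by one.

*Proof of Theorem 4.1.* Put $\ell_t=\tilde\sigma_{r,t}^2$ and $E_t=\|\tilde{\mathbf A}_t\|_F^2$. The entries are integers, so $1\le E_t\le N^4$, and hence $\gamma\ell_t\ge\gamma/\chi\ge1/N$.

Call a block *short* if $\Delta=E_{s'}-E_s\le\gamma\ell_s/4000$. For a short block, Section 2.2 and the margin give $\ell_{s'}\le\ell_s+\Delta$ and
$$
\|\mathbf A_{s'}-\tilde{\mathbf A}_{s'}\|^2\le(1-\gamma)\ell_s+\Delta,\qquad
G_{tt}=\mu_t+\Delta_t\le(1-\gamma)\ell_s+2\Delta.
$$
So Lemma 4.2 applies with
$$
h=(1-3\gamma/4)\ell_s,\qquad\Gamma=\gamma\ell_s/2.
$$
Each of its hypotheses holds with slack $\Omega(1/N)$.

We next fix the precision. Measure the distance between subspaces by the norm of the difference of their projectors. In the true run, the gap above each discarded Ritz value is at least $\gamma\ell_t\ge1/N$, and $\|\mathbf G\|\le N^4$. By the theorems of Weyl and Davis–Kahan [8], there is $\beta=N^{O(1)}$ such that each update is $\beta$-Lipschitz within distance $1/\beta$ of the true subspace.

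Let $P=C_1N^2$ for a large constant $C_1$. Round iterates and bases to $2P$ bits, and use tolerance $2^{-P}$ in the tests. By induction on $t$, every accepted subspace is within $2m\beta^m2^{-P}\le2^{-P/2}$ of the true one. In this induction, each test up to and including the first failure has an input near the true subspace, and so it is evaluated accurately. Later tests of that candidate are irrelevant, and all tests are given the same time limit.

The same distance bound holds for the exact continuation of an accepted subspace. Because of the slack, Lemma 4.2 applies to this continuation on every short block. Its iterates have Frobenius norm below $1$ by (4.4). Rounding adds only $N^{O(1)}2^{-2P}$ to the bounds in (4.5). After $O(\log P)=O(\log N)$ iterations, the error is $N^{O(1)}2^{-2P}$. Every short block therefore passes its tests.

Each round except the last thus ends beyond the longest short block. It increases $E_s$ by more than
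$$
\frac{\gamma\ell_s}{4000}\ge\frac{\gamma}{4000\chi}E_s.
$$
There are consequently $O(\chi\gamma^{-1}\log N)$ rounds. Each takes polylogarithmic parallel time by Section 2.3. Projecting the $\mathbf A_t$ onto the accepted subspaces gives the required output. ∎

### 4.3. Summary

At rank one, computing the output is in NC when the margin is at least $1/\log^{O(1)}N$. For any fixed $0<\alpha\le1$, the decision version of the problem in Corollary 3.3 is P-complete for margin at least $N^{-\alpha}$. Hardness follows by padding with zero rows, and membership in P follows from Theorem 4.1. In general, parallel time $\gamma^{-1}\log^{O(1)}N$ suffices for $\gamma\ge1/N$. The exponent of $\gamma^{-1}$ cannot be lowered without a polynomial speedup for all Boolean circuits.

## 5. Concluding remarks

Exact singular values can be computed quickly in parallel, and so can a single update of the kind used in [12]. Repeated truncation, however, makes the chain of updates as hard to parallelize as any polynomial-time computation, even at rank one. For rank-one runs with a margin, the upper and lower bounds agree up to polylogarithmic factors.

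The reductions are unconditional, but their reading as lower bounds on time depends on the stated assumptions about circuits. Algorithm 1 uses many processors and high precision, and we make no claim about its practical speed.

The following questions remain open:

- Is the factor $\chi$ needed at higher rank? In particular, is the problem in NC for constant margin and unbounded rank?
- Can the same parallel time be reached with total work close to that of the sequential algorithm?
- Does Theorem 4.1 extend to moving windows, where the retained singular values can decrease?
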